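# Conjugate Moment Measures on Wiener Space: Factorizing Measures with Bounded plus Lipschitz Log-Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model needs a noise distribution and a map. The conjugate moment factorization $\rho=\nabla w^*\,\sharp\,e^{-w}$ of Vesseron, Béthune and Cuturi obtains both from one convex function. They proved that it exists for absolutely continuous measures with compact convex support in $\mathbb R^d$, by a compactness argument that needs $d<\infty$. We prove that the factorization exists in infinite dimension, for every measure whose log-density with respect to the standard Gaussian $\gamma$ is the sum of a bounded measurable function and a Cameron–Martin Lipschitz function. We also strengthen the conclusion of the original theorem. For every $\rho\ll\gamma$, in any dimension, each conjugate Gibbs factor is at least as close to $\gamma$ as $\rho$ is, in every $f$-divergence, and it satisfies a sharp entropy–transport inequality. Finally, if $d\rho/d\gamma$ varies by a factor of at most $5/4$ on the whole space, or on a finite-dimensional convex body carrying $\rho$, the potential with that domain is unique.

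## 1 Introduction

Many of the distributions that one wishes to sample are laws of functions: images, trajectories, or posteriors of inverse problems. The dimension $d$ of their representation comes from a discretization. It is therefore natural to ask whether a generative construction has a limit as $d\to\infty$.

**One potential for the noise and the map.** Cordero-Erausquin and Klartag (2015) showed that a centered, non-degenerate measure on $\mathbb R^d$ is a *moment measure* $\nabla u\,\sharp\,e^{-u}$ with $u$ convex. Santambrogio (2016) gave a proof by optimal transport. Vesseron, Béthune and Cuturi (2025) proposed the *conjugate* factorization $\rho=\nabla w^*\,\sharp\,e^{-w}$ and proved its existence for absolutely continuous $\rho$ with compact convex support. They observed on examples that $e^{-w}$ follows the shape of $\rho$, and they left uniqueness open.

**Transport in infinite dimension.** Feyel and Üstünel (2004) constructed optimal maps between prescribed measures on Wiener space. Kolesnikov and Kosov (2018) posed the classical moment measure problem there, and proved dimension-free estimates for it through its variational formulation. Dimension-free transport bounds for log-Lipschitz perturbations were obtained by Khudiakova, Maas and Pedrotti (2024), Gozlan and Sylvestre (2025) and Gwóźdź (2026). We know of no earlier existence theorem for the conjugate problem on Wiener space.

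**Contributions.**

- In §3 we prove that the conjugate factorization exists for $d=\infty$ when $\log(d\rho/d\gamma)$ is bounded plus Lipschitz (Theorem 1). No smallness, continuity or log-concavity is assumed. Dimension-free bounds do not suffice for this, and the main step is a compactness theorem for finite-dimensional potentials.
- In §4.1 we show that, for every $\rho\ll\gamma$, every conjugate Gibbs factor lies between $\rho$ and $\gamma$ in a precise sense (Theorem 2). This applies to the potentials of Vesseron et al., and turns their observation into a sharp inequality.
- In §4.2 we prove uniqueness, for a given domain, when $d\rho/d\gamma$ varies on it by a factor of at most $5/4$ (Theorem 3). This threshold depends on neither the dimension nor the size of the domain.

## 2 Background

**Gaussian space.** Let $d\in\mathbb N\cup\{\infty\}$ and let $\gamma$ be the standard Gaussian product measure on $\mathbb R^d$. Its Cameron–Martin space is $H=\{v:|v|^2=\sum_i v_i^2<\infty\}$. Translations by $H$ preserve $\gamma$-null sets. For $d=\infty$ this is the coordinate model of Wiener space (Bogachev, 1998). We write $\gamma(f)=\int f\,d\gamma$ and $\|f\|_p=\|f\|_{L^p(\gamma)}$.

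A Borel function $f$ is *$\lambda$-Lipschitz* if $|f(x+v)-f(x)|\le\lambda|v|$ for all $x$ and all $v\in H$. Following Feyel and Üstünel, we call a Borel function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ *1-convex* if $v\mapsto\varphi(x+v)+\frac12|v|^2$ is convex and lower semicontinuous on $H$ for every $x$.

**Optimal transport.** Let $\mathcal W_2^2(\alpha,\beta)$ be the infimum of $\int\frac12|x-y|^2d\pi$ over couplings $\pi$ of $\alpha$ and $\beta$. We use three results.

- **(T1)** For absolutely continuous $\alpha,\beta$ on $\mathbb R^n$, $n<\infty$, there is an $\alpha$-a.e. unique gradient of a convex function, $T=\nabla w$, with $T\sharp\alpha=\beta$ (Brenier, 1991; McCann, 1995).
- **(T2)** If both densities are continuous and positive on $\mathbb R^n$, then $T$ is a homeomorphism of $\mathbb R^n$, with inverse $\nabla w^*$. If they are also $C^{k,a}_{\rm loc}$, with $k\ge0$ and $0<a<1$, then $T$ is a $C^{k+1,a}_{\rm loc}$ diffeomorphism (Cordero-Erausquin and Figalli, 2019, Corollary 5).
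- **(T3)** For $d\le\infty$, two measures of finite entropy relative to $\gamma$ have an optimal coupling $\pi$ for which $s\mapsto\mathrm{KL}(((1-s)x+sy)\sharp\pi\,\|\,\gamma)$ lies below its chord on $[0,1]$ (McCann, 1997; Fang, Shao and Sturm, 2010).

**Conjugate moment measures.** For $d<\infty$ let $\mathfrak P_w=e^{-w}/\int e^{-w}$. Vesseron et al. proved that if $\rho$ is absolutely continuous and supported on a compact convex set $\Omega$, then $\rho=\nabla w^*\sharp\,\mathfrak P_w$ for a convex $w$ with domain $\Omega$. They apply Schauder's theorem to the map that sends $w$ to the Brenier potential from $\rho$ to $\mathfrak P_w$.

## 3 From Finite Dimension to Wiener Space

As Kolesnikov and Kosov do for moment measures, we write $w=\frac12|\cdot|^2+\varphi$. Then $\mathfrak P_w\propto e^{-\varphi}\gamma$, and $\nabla w^*$ is the proximal map
$$\operatorname{prox}_\varphi(y)=\operatorname*{arg\,min}_{x\in y+H}\ \varphi(x)+\tfrac12|x-y|^2 .$$
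Both expressions make sense for $d=\infty$.

**Definition.** A 1-convex function $\varphi$ is a *conjugate moment potential* of $\rho$ if $\mu=e^{-\varphi}\gamma$ is a probability measure, $\operatorname{prox}_\varphi$ is $\mu$-a.e. a single-valued Borel map, and
$$\rho=\operatorname{prox}_\varphi\sharp\,\mu .$$
We call $\mu$ a *conjugate Gibbs factor* of $\rho$. For $d<\infty$ this is exactly the factorization of Vesseron et al.

### 3.1 Limitations of the fixed-point argument

For $d=\infty$ the fixed-point map is not compact. Indeed, for $\rho=\gamma$ it sends $\varphi(x)=x_n$ to $-x_n$, up to constants, for every $n$.

Uniform bounds on solutions do not restore compactness. The function $\frac12x_n+\frac18$ is a potential of $\mathcal N(-e_n,I)$. These functions have bounded gradient and zero Hessian, yet no subsequence converges in measure.

One must therefore show that the potentials of approximations to a *fixed* $\rho$ cannot depend appreciably on coordinates that $\rho$ almost ignores.

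### 3.2 The factorization on Wiener space

Let $\mathcal U(\Lambda)$ be the set of Borel functions $U=U_0+U_1$ such that $\gamma(e^{-U})=1$, $0\le U_0\le\lambda_0$, and $U_1$ is $\lambda_1$-Lipschitz, with $\lambda_0+\lambda_1\le\Lambda$.

**Theorem 1.** *Let $d=\infty$ and $\rho=e^{-U}\gamma$, where $U\in\mathcal U(\Lambda)$ for some $\Lambda<\infty$. Then $\rho$ has a finite, $(2\Lambda+3)$-Lipschitz conjugate moment potential $\varphi$. The map $\mathrm{id}+\nabla\varphi$ is an optimal transport from $\rho$ to $e^{-\varphi}\gamma$, with a.e. inverse $\operatorname{prox}_\varphi$. Moreover, $\varphi$ is the limit in $W^{1,2}(\gamma)$ of potentials of finite-dimensional approximations of $\rho$.*

The proof is in Appendix A. The theorem covers the following measures.

- The law of $\xi+Z$, where $Z\sim\gamma$ and $\xi$ is any independent random vector with $|\xi|\le R$. This is bounded data plus white noise, and the Cameron–Martin formula gives $\Lambda=R$.
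- Posteriors for the prior $\gamma$ whose log-likelihood is bounded plus Lipschitz.
- Wiener measure reweighted by $\exp(-\int_0^1V(B_t)\,dt)$, where $V$ is bounded measurable plus Lipschitz.

### 3.3 The linearized Monge–Ampère equation

We outline the compactness argument. For a smooth finite-dimensional solution, put $P=\nabla\varphi$ and $T=\mathrm{id}+P$. Differentiating the Monge–Ampère equation gives
$$(1-L)P+P\circ T=\nabla U,$$
where $L$ is the diffusion operator of the Hessian metric (Kolesnikov, 2014; Klartag, 2013). We want $P_i$ to be small when $\partial_iU$ is. However, composition with $T$ need not be a contraction of $L^2(\rho)$, and $f\mapsto(1-L)^{-1}(f\circ T)$ has norm exactly one on $L^\infty$.

We instead consider the Markov process that diffuses according to $L$ and jumps from $x$ to $Tx$ at rate one. With $\Gamma$ the carré du champ of $L$, its invariant measure $\nu$ formally satisfies
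$$\int\Big(\Gamma(P_i)+\tfrac12(P_i+P_i\circ T)^2\Big)d\nu=\int P_i\,\partial_iU\,d\nu .$$
The first term forces $P_i$ to be nearly constant, and the second forces that constant to vanish. Most of the proof consists in comparing $\nu$ with $\gamma$ uniformly in the dimension, without using derivatives of $U_0$.

## 4 The Conjugate Gibbs Factor

### 4.1 Comparison with the data and the Gaussian

**Theorem 2.** *Let $d\le\infty$, let $\rho=h\gamma$ be any probability measure absolutely continuous with respect to $\gamma$, and let $\varphi$ be any conjugate moment potential of $\rho$. Put $m=e^{-\varphi}$ and $\mu=m\gamma$.*

1. *For every continuous convex $\Phi:[0,\infty)\to\mathbb R$, we have $\gamma(\Phi(m))\le\gamma(\Phi(h))$.*
2. *If $c\le h\le c'$ a.e. on $\{\varphi<\infty\}$, the same holds for $m$.*
3. *We have*
$$\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\mu\|\gamma)+\mathcal W_2^2(\rho,\mu)\le\mathrm{KL}(\rho\|\gamma).$$
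*This inequality becomes false if any one term on the left is multiplied by a constant larger than $1$.*

*Proof.* Let $y\sim\mu$ and $x=\operatorname{prox}_\varphi(y)\sim\rho$. Since $y$ is a competitor in the minimization,
$$\varphi(x)+\tfrac12|x-y|^2\le\varphi(y)<\infty\quad\text{a.s.}\tag{1}$$
For $t\ge0$ and $E=\{m>t\}$, this shows that $y\in E$ implies $x\in E$. Hence
$$\gamma((m-t)_+)=\mu(E)-t\gamma(E)\le\rho(E)-t\gamma(E)\le\gamma((h-t)_+).$$
As $\gamma(m)=\gamma(h)$, this is the usual characterization of convex order. It gives (1.) and the upper bound in (2.). For $E=\{0<m<c\}$, $x\in E$ implies $y\in E$. Thus $c\gamma(E)\le\rho(E)\le\mu(E)$, which forces $\gamma(E)=0$.

For (3.), assume $\mathrm{KL}(\rho\|\gamma)<\infty$. Then $\varphi\in L^1(\mu)$ by (1.), so $\varphi_+\in L^1(\rho)$ by (1). Also $\varphi_-\in L^1(\rho)$ by the entropy inequality, since $\gamma(e^{\varphi_-})\le2$. Taking expectations in (1),
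$$\mathrm{KL}(\rho\|\mu)-\mathrm{KL}(\rho\|\gamma)=\int\varphi\,d\rho\le-\mathrm{KL}(\mu\|\gamma)-\mathcal W_2^2(\rho,\mu).$$

For sharpness take $\rho=\mathcal N(0,s)$, with Gibbs factor $\mu=\mathcal N(0,s^{1/3})$ (Vesseron et al., Proposition 2). As $s\to0$, the three entropies in (3.) are asymptotic to $\frac13$, $\frac16$ and $\frac12$ times $\log(1/s)$. As $s\to\infty$, both $\mathcal W_2^2(\rho,\mu)$ and $\mathrm{KL}(\rho\|\gamma)$ are asymptotic to $s/2$. ∎

Thus, if $\rho\ne\gamma$ has finite entropy, every conjugate Gibbs factor approximates $\rho$ strictly better in KL than standard Gaussian noise does.

### 4.2 Uniqueness

**Theorem 3.** *Let either $d\le\infty$ and $\Omega=\mathbb R^d$, or $d<\infty$ and $\Omega$ be compact and convex with nonempty interior. Let $\rho=h\gamma$ be a probability measure with $h=0$ outside $\Omega$ and $c\le h\le\frac54c$ on $\Omega$, for some $c>0$. Then, up to null sets, $\rho$ has at most one conjugate moment potential with $\{\varphi<\infty\}=\Omega$.*

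The proof is in Appendix B. Such a potential exists by Theorem 1 when $d=\infty$, and by the theorem of Vesseron et al. when $\Omega$ is compact.

## 5 Conclusion

The conjugate moment factorization persists in infinite dimension for bounded plus Lipschitz log-densities. This hypothesis replaces compact support and does not include it. Whether every $\rho\ll\gamma$ on Wiener space has a potential remains open. We do not claim that the constant $5/4$ is optimal.

## Appendix A. Proof of Theorem 1

### A.1 Conventions

We use three classical Gaussian inequalities (Ledoux, 1996; Pisier, 1986).

- **(G1)** If $f$ is $\lambda$-Lipschitz, then $\gamma(e^{s(f-\gamma(f))})\le e^{s^2\lambda^2/2}$.
- **(G2)** $\|f-\gamma(f)\|_2\le\|\nabla f\|_2$. For vector-valued $G$, $\|G-\gamma(G)\|_1\le\frac\pi2\gamma(\|\nabla G\|_{\rm HS})$.
- **(G3)** A set of measure $p\le\frac12$ has Gaussian perimeter at least $c\,p\sqrt{\log(1/p)}$, with $c>0$ universal.

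By (G3) and the coarea formula, for $q\ge0$ and $K\ge2\gamma(q)$,
$$c\sqrt{\log(K/\gamma(q))}\;\gamma((q-K)_+)\le\|\nabla q\|_1 .\tag{2}$$
So nonnegative functions bounded in $W^{1,1}(\gamma)$ are uniformly integrable, uniformly in the dimension.

Until §A.6 we work on $\mathbb R^n$, $n<\infty$. **The letter $C$ denotes constants that depend only on $\Lambda$.** When we call a function merely bounded or integrable, the bound may depend on everything.

Call $U\in\mathcal U(\Lambda)$ *regular* if $U_0$ and $U_1$ are smooth and bounded. A *regular pair* consists of $\alpha=e^{-U}\gamma$ and $\beta=e^{-W}\gamma$ with $U,W\in\mathcal U(\Lambda)$ regular. Its Brenier potential $w$ is smooth by (T2). We write
$$\psi=w-\tfrac12|x|^2,\qquad P=\nabla\psi,\qquad T=\mathrm{id}+P,$$
$$A=\nabla^2w,\qquad B=A^{-1},\qquad F=1+|U_1|+|W_1| .$$
Normalization and (G1) give $|\gamma(U_1)|,|\gamma(W_1)|\le C$. Hence $\gamma(e^{pF})$ is bounded in terms of $p$ and $\Lambda$ only. In particular, for every Borel set $E$,
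$$\alpha(E)+\beta(E)\le C\gamma(E)^{1/2},\qquad\gamma(E)\le C\alpha(E)^{1/2}.\tag{3}$$

For a positive definite matrix $A$, let $\mathsf D(A)$ be the sum of $\delta(a)=a-1-\log a$ over its eigenvalues. We have
$$(a-1)^2\le4\delta(a)\ \ (a\le2),\qquad a-1\le4\delta(a)\ \ (a\ge2).\tag{4}$$
For the operator norm, $\|A\|\le2+4\mathsf D(A)$ and $\log\|A^{-1}\|\le1+\mathsf D(A)$.

Finally, $\chi_R$ is a smooth cutoff with values in $[0,1]$, equal to $1$ for $|x|\le R$, with compact support and $|\nabla\chi_R|\le2/R$.

### A.2 Finite-dimensional potentials

The first lemma compares level sets of differences of potentials, a standard device in transport comparison principles (see Jacobs, Kim and Tong, 2020).

**Lemma 4.** *Let $\alpha=e^{-U}\gamma$ and $\beta=e^{-W}\gamma$ be probability measures. Suppose that $U$ and $W$ are continuous and change by at most $a$ and $b$, respectively, over distance $1$. Then $M:=\sup|P|\le a+b+1$. If moreover $W-\psi$ is constant, then $M\le2a+3$.*

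*Proof.* Fix $0<r<M$. Choose a point where $|P|>r$, and let $e$ be the direction of $P$ there. By 1-convexity, that point lies in the open set
$$E=\{z:\psi(z+e)-\psi(z)>t\},\qquad t=r-\tfrac12 .$$
Let $w_e(z)=\frac12|z|^2+\psi(z+e)$. Its gradient $T_e(z)=T(z+e)-e$ pushes the Lebesgue density $\alpha_e=\alpha(\cdot+e)$ to $\beta_e=\beta(\cdot+e)$.

Put $E'=\{w^*-w_e^*>t\}$. The Fenchel inequality and its equality case give $T_e(E)\subset E'$ and $T^{-1}(E')\subset E$. Hence
$$\int_E\frac\beta{\beta_e}(T_ez)\,\frac{\alpha_e}\alpha(z)\,d\alpha(z)\le\beta(E')\le\alpha(E).$$
With $x=z+e$, the logarithm of the integrand is
$$e\cdot P(x)+W(Tx)-W(Tx-e)-U(x)+U(x-e).$$
It is nonpositive for some $z\in E$. For that point, also using 1-convexity at $x$,
$$e\cdot P(x)+W(Tx)-W(Tx-e)\le a,\qquad e\cdot P(x)>t-\tfrac12=r-1 .\tag{5}$$
Letting $r\uparrow M$ proves the first claim.

For the second, we may assume $M>3$ and $r>2$. Then $|P(x)|>1$. Put $\hat e=P(x)/|P(x)|$. On the segment from $x$ to $Tx$, the slope of $w$ in direction $\hat e$ is at least $\hat e\cdot Tx$. Subtracting the quadratic part gives $\psi(Tx)-\psi(Tx-\hat e)\ge\frac12$.

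Also $|e-\hat e|^2\le2-2(r-1)/M$, and $\psi$ is $M$-Lipschitz. Insert these facts in (5) and let $r\uparrow M$ to get $M-\frac12-\sqrt{2M}\le a$. Since $\sqrt{2M}\le M/2+1$, the claim follows. ∎

In particular $|P|\le2\Lambda+1$ for every regular pair.

**Proposition 5.** *If $U\in\mathcal U(\Lambda)$ is regular, there is a smooth, bounded, 1-convex, $(2\Lambda+3)$-Lipschitz function $\varphi$ with $(\mathrm{id}+\nabla\varphi)\sharp\,e^{-U}\gamma=e^{-\varphi}\gamma$.*

*Proof.* We truncate the fixed-point map of Vesseron et al. Let $\alpha=e^{-U}\gamma$ and $|U|\le K$, and let $\tau$ be the projection of $\mathbb R$ onto $[-K-1,K+1]$. The set $\mathcal M$ of $(\Lambda+2K+3)$-Lipschitz functions vanishing at $0$ is convex, and compact for locally uniform convergence.

For $v\in\mathcal M$, the continuous function $c\mapsto\gamma(e^{-\tau(v+c)})$ is nonincreasing, with limits $e^{K+1}$ and $e^{-K-1}$. Where it equals $1$, the continuous function $v+c$ takes values in $(-K-1,K+1)$ on some open set, so the decrease is strict there. It therefore equals $1$ at a unique point $c(v)$. By dominated convergence, $c(v)$ is continuous in $v$.

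Send $v$ to the function $\psi$, normalized by $\psi(0)=0$, of the transport from $\alpha$ to $e^{-\tau(v+c(v))}\gamma$. By Lemma 4 this maps $\mathcal M$ into itself. The map is continuous: gradients of locally uniformly convergent convex functions converge a.e., so (T1) identifies every subsequential limit. The Schauder–Tychonoff theorem gives a fixed point $v$.

Put $\varphi=v+c(v)$, $T=\mathrm{id}+\nabla\varphi$ and $\beta=T\sharp\alpha=e^{-\tau(\varphi)}\gamma$. By 1-convexity, $\varphi(Tx)\ge\varphi(x)$. Hence
$$\alpha(\varphi>K)\le\beta(\varphi>K),\qquad\beta(\varphi<-K)\le\alpha(\varphi<-K).$$
On these two open sets the densities satisfy the opposite strict inequalities, so both sets are empty. Thus $\tau(\varphi)=\varphi$. Iterating (T2) gives smoothness, and Lemma 4 gives the Lipschitz bound. ∎

### A.3 A Hessian bound and stability

Let $L_\gamma=\Delta-x\cdot\nabla$. For a regular pair, the Monge–Ampère equation reads
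$$\log\det A=W\circ T-U+x\cdot P+\tfrac12|P|^2 .\tag{6}$$
Thus $\mathsf D(A)=L_\gamma\psi+U-W\circ T-\frac12|P|^2\le L_\gamma\psi+CF$. Multiply by $q\chi_R$, integrate by parts, and let $R\to\infty$. By Fatou's lemma,
$$\gamma(\mathsf D(A)\,q)\le C\,\gamma(|\nabla q|+Fq)\qquad\text{for }0\le q\in W^{1,1}(\gamma).\tag{7}$$
Taking $q=1$ and $q=e^{U_1}$, and then exchanging $\alpha$ and $\beta$, gives
$$\gamma(\|A\|)+\gamma(\|A\|e^U)+\gamma(\mathsf D(\nabla^2w^*))\le C .\tag{8}$$
Since $B=\nabla^2w^*\circ T$, both $\|A\|$ and $\|B\|$ are $\alpha$-integrable.

**Lemma 6.** *There is a function $\omega$, depending only on $\Lambda$, with $\omega(0+)=0$, such that any two regular pairs on $\mathbb R^n$ satisfy*
$$\|P-P'\|_1\le\omega(\varepsilon),\qquad\varepsilon=\|e^{-U}-e^{-U'}\|_2+\|e^{-W}-e^{-W'}\|_2 .$$

*Proof.* Let $G(x,y)=w(x)+w^*(y)-x\cdot y\ge0$ and $\zeta=w^*-\frac12|\cdot|^2$, and define $G',\zeta'$ likewise. The functions $\psi,\psi',\zeta,\zeta'$ are $C$-Lipschitz. By Cauchy–Schwarz and (G2),
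$$\int G(x,T'x)\,d\alpha'+\int G'(x,Tx)\,d\alpha=\int(\psi-\psi')\,d(\alpha'-\alpha)+\int(\zeta-\zeta')\,d(\beta'-\beta)\le C\varepsilon .$$
With $v=P'-P$ and $T_t=T+tv$, Taylor's formula gives
$$G(x,T'x)=\int_0^1(1-t)\,v\cdot\nabla^2w^*(T_tx)\,v\,dt .$$

We bound the entropy along this generalized geodesic, as in Ambrosio, Gigli and Savaré (2008). The log-density of $T_t\sharp\alpha'$ relative to $\gamma$, evaluated at $T_tx$, is
$$-U'(x)-\log\det\nabla T_t(x)+\tfrac12(|T_tx|^2-|x|^2).$$
It is convex in $t$, with endpoint values $U(x)-U'(x)-W(Tx)$ and $-W'(T'x)$. Hence $\mathrm{KL}(T_t\sharp\alpha'\|\gamma)\le C$.

Let $N_K$ be the set where $\nabla^2w^*$ has an eigenvalue below $1/K$. By (8), $\gamma(N_K)\le C/\log K$. The entropy inequality
$$\sigma(N)\log(1/\gamma(N))\le\mathrm{KL}(\sigma\|\gamma)+\log2$$
then gives $T_t\sharp\alpha'(N_K)\le\eta(K)$, where $\eta(K)\to0$ as $K\to\infty$ and $\eta$ depends only on $\Lambda$.

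Splitting according to whether $T_tx\in N_K$, we obtain $\int|v|^2d\alpha'\le CK\varepsilon+C\eta(K)$. Finally $\|v\|_1^2\le\gamma(e^{U'})\int|v|^2d\alpha'$. Optimizing in $K$ concludes. ∎

### A.4 The invariant measure

In §A.4 and §A.5, the regular pair has $W_0=0$, so that $|\nabla W|\le\Lambda$. Define
$$\Gamma(f,g)=\nabla f\cdot B\nabla g,\qquad\mathcal E(f,g)=\int\Gamma(f,g)\,d\alpha .$$
Write $\Gamma(f)$ and $\mathcal E(f)$ when $g=f$, summing over components for vector fields. Let $\mathbb D$ be the Hilbert space of $f\in W^{1,2}_{\rm loc}\cap L^2(\alpha)$ with $\mathcal E(f)<\infty$.

The generator is $Lg=\alpha^{-1}\operatorname{div}(\alpha B\nabla g)$. We have $\alpha=(\beta\circ T)\det A$ for Lebesgue densities, and the cofactor matrix $(\det A)B$ is divergence-free. Therefore
$$Lg=\operatorname{tr}(B\nabla^2g)-(x+b)\cdot\nabla g,\qquad b=P+\nabla W\circ T,\quad|b|\le C .\tag{9}$$
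Since $B\nabla T_i=e_i$, we also have $LT_i=-x_i-\partial_iU$. Subtracting $Lx_i=-x_i-b_i$ gives
$$LP=P+\nabla W\circ T-\nabla U .\tag{10}$$

**Lemma 7.** *For $f\in\mathbb D$, and for bounded $G$ with components in $\mathbb D$,*
$$\|\nabla(f^2e^{-U_1})\|_1\le C\Big(\mathcal E(f)+\int Ff^2d\alpha\Big),\qquad\|G-\gamma(G)\|_1\le C\,\mathcal E(G)^{1/2}.\tag{11}$$
*The embedding $\mathbb D\subset L^2(\alpha)$ is compact.*

*Proof.* We use $|\nabla f|^2\le\|A\|\Gamma(f)$. By truncation, assume $f$ is bounded. Let $q=f^2e^{-U_1}$ and $Y=\|\nabla q\|_1$. Cauchy–Schwarz gives
$$Y\le C\,\mathcal E(f)^{1/2}\gamma(\|A\|q)^{1/2}+C\gamma(q)<\infty .$$
By (7), $\gamma(\|A\|q)\le C(Y+\gamma(Fq))$. Absorbing $Y$ proves the first inequality.

The second follows from (G2), (8) and $\gamma(\|\nabla G\|_{\rm HS})^2\le\gamma(\|A\|e^U)\,\mathcal E(G)$.

A bounded sequence in $\mathbb D$ has an a.e. convergent subsequence, by Rellich's theorem on balls. Its squares are uniformly integrable by (11) and (2). So the subsequence converges in $L^2(\alpha)$. ∎

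**Lemma 8.** *There is a probability measure $\nu=u\alpha$, with $u\in\mathbb D$, such that*
$$\mathcal E(u,g)=\int(g\circ T-g)\,d\nu\qquad\text{for all }g\in\mathbb D.\tag{12}$$
*If $g\in\mathbb D$ is smooth and $-Lg$ is bounded below, then*
$$\int-Lg\,d\nu\le\int(g\circ T-g)\,d\nu .\tag{13}$$

*Proof.* The density $d\beta/d\alpha$ is bounded, so $g\mapsto g\circ T$ is bounded on $L^2(\alpha)$. For $f\in L^2(\alpha)$, the Riesz theorem defines $\mathcal Kf\in\mathbb D$ by
$$\mathcal E(\mathcal Kf,g)+\int g\,\mathcal Kf\,d\alpha=\int(g\circ T)f\,d\alpha\qquad(g\in\mathbb D).$$
By Lemma 7, $\mathcal K$ is compact on $L^2(\alpha)$. Testing with $(\mathcal Kf)_-$ shows that it preserves positivity. Testing with $1$ shows that it preserves integrals, that is, $\mathcal K^*1=1$.

By the Fredholm alternative, $\mathcal Kf=f$ for some $f\ne0$. Then $|f|\le\mathcal K|f|$, and both sides have the same integral, so they are equal. Normalizing $|f|$ gives $u$.

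Since $\|B\|\in L^1(\alpha)$, the functions $u_j=\min(u,j)\chi_{R_j}$ converge to $u$ in $\mathbb D$ and a.e. if $R_j\to\infty$ fast enough. We have $\int(-Lg)u_j\,d\alpha=\mathcal E(u_j,g)$. Fatou's lemma and (12) give (13). ∎

**Lemma 9.** *For each $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $\varepsilon$ and $\Lambda$, such that $\gamma(E)\le\varepsilon'$ implies $\nu(E)+T\sharp\nu(E)\le\varepsilon$.*

*Proof.* **Step 1: $\int F\,d\nu\le C$.** By (6) and (9),
$$-L\psi=\mathsf D(B)+U-W\circ T-\tfrac12|P|^2+b\cdot P\ge\mathsf D(B)-F-C .\tag{14}$$
We correct $\psi$ by a solution of Stein's equation, in the spirit of Ledoux, Nourdin and Peccati (2015). Let $\tilde F$ be a mollification, at scale $1$, of $x\mapsto\inf_z\{F(z)+|x-z|^2/16\}$. It is smooth and $2\Lambda$-Lipschitz, with $|\tilde F-F|\le C$ and $\nabla^2\tilde F\le I/8$.

Let $O_t$ be the Ornstein–Uhlenbeck semigroup and $g=\int_0^\infty(O_t\tilde F-\gamma(\tilde F))\,dt$. Then $g$ is smooth, and
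$$-L_\gamma g\ge F-C,\qquad|\nabla g|\le2\Lambda,\qquad\nabla^2g\le I/16,\qquad\|\nabla^2g\|_{\rm HS}\le2\Lambda .$$
For the last bound, take $Z\sim\gamma$ and write
$$\nabla^2O_t\tilde F(x)=\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,\mathbb E\big[\nabla\tilde F(e^{-t}x+\sqrt{1-e^{-2t}}Z)\otimes Z\big].$$
By Bessel's inequality the expectation has Hilbert–Schmidt norm at most $2\Lambda$, and the prefactor integrates to $1$.

In an eigenbasis of $B$, separate the eigenvalues at most $2$ from the others. By (4),
$$\operatorname{tr}((B-I)\nabla^2g)\le4\Lambda\sqrt{\mathsf D(B)}+\tfrac14\mathsf D(B)\le\tfrac12\mathsf D(B)+C .$$
Hence $-Lg\ge F-\frac12\mathsf D(B)-C$. With (14), this gives
$$-L(\psi+2g)\ge F-C .$$
The function $\psi+2g$ is $C$-Lipschitz, so it belongs to $\mathbb D$. As $|P|\le C$, (13) yields $\int F\,d\nu\le C$.

**Step 2: a Fisher information bound.** We have $T\sharp\nu=v\alpha$ with $v=(u\circ T^{-1})e^{U-W}$. By Jensen's inequality,
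$$\int v\log(1+u)\,d\alpha\le\log2+\int v\log v\,d\alpha=\log2+\int u\log u\,d\alpha+\int(U-W)\circ T\,d\nu .$$
The last integral is at most $C$ by Step 1. Testing (12) with $\log(1+u)$ therefore gives
$$4\,\mathcal E(\sqrt{1+u})=\int(v-u)\log(1+u)\,d\alpha\le C .$$

**Step 3.** By (11) and Steps 1 and 2, the function $q=(1+u)e^{-U_1}$ has $W^{1,1}(\gamma)$ norm at most $C$. Since $d\nu/d\gamma\le q$, (2) proves the claim for $\nu$.

By (3), $\gamma(T^{-1}E)\le C\beta(E)^{1/2}\le C\gamma(E)^{1/4}$. This proves the claim for $T\sharp\nu$. ∎

### A.5 Coordinates that the source measure ignores

Let $\nabla_{>k}$ denote the gradient in the coordinates of index larger than $k$.

**Proposition 10.** *Consider a sequence of regular pairs, indexed by $j$, in arbitrary finite dimensions, with the same $\Lambda$ and with $W_0=0$. Suppose that the $j$-th function $U$ depends only on the first $k_j$ coordinates. Put $Q=\nabla_{>k_j}\psi$ and $R=\nabla_{>k_j}W$. If $\|Q-R\|_1\to0$, then $\|Q\|_1\to0$.*

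*Proof.* We omit $j$ from the notation. By Lemma 9, uniformly bounded functions that tend to $0$ in $L^1(\gamma)$ also do so in $L^1(\nu)$ and $L^1(T\sharp\nu)$.

**Step 1: energy.** By (10), $LQ=Q+R\circ T$. The function $g=-\frac12|Q|^2$ lies in $\mathbb D$, because $Q$ is bounded and $\Gamma(Q)\le\operatorname{tr}(A+B-2I)\in L^1(\alpha)$. Moreover
$$-Lg=\Gamma(Q)+|Q|^2+Q\cdot(R\circ T)$$
is bounded below. Rearranging (13) gives
$$\varepsilon_j:=\int\Big(\Gamma(Q)+\tfrac12|Q+Q\circ T|^2\Big)d\nu\le\int Q\cdot\big((Q-R)\circ T\big)\,d\nu\longrightarrow0 .\tag{15}$$

**Step 2: $u$ is rarely small.** This is Moser's logarithmic estimate. Testing (12) with $1/(u+s)$, $s>0$, gives $\int\Gamma(u)(u+s)^{-2}d\alpha\le1$.

For $K\ge1$, let $\theta$ be $2+K^{-1}\log u$ truncated to $[0,1]$. Letting $s\to0$, we have
$$\mathcal E(\theta)\le K^{-2},\qquad\theta^2\le e^{2K}u,\qquad\theta=1\ \text{ on }\{u\ge\tfrac12\}.$$
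By (11), $\|\theta-\gamma(\theta)\|_1\le C/K$. Since $\nu(u\ge\frac12)\ge\frac12$, Lemma 9 gives $\gamma(u\ge\frac12)\ge1/C$. Restricting the $L^1$ norm to this set shows that
$$\|1-\theta\|_1=1-\gamma(\theta)\le C/K .$$

**Step 3: $Q$ is nearly constant.** We have $\mathcal E(\theta Q)\le2e^{2K}\varepsilon_j+CK^{-2}$. Hence, by (11) and Step 2,
$$\|Q-\gamma(Q)\|_1\le Ce^K\sqrt{\varepsilon_j}+C/K .$$
Letting $j\to\infty$ and then $K\to\infty$ gives $\|Q-\gamma(Q)\|_1\to0$.

**Step 4: the constant vanishes.** By (15) and Lemma 9,
$$2|\gamma(Q)|\le\int|Q+Q\circ T|\,d\nu+\int|Q-\gamma(Q)|\,d(\nu+T\sharp\nu)\longrightarrow0 .\qquad∎$$

### A.6 Passage to the limit

Now let $d=\infty$ and $U\in\mathcal U(\Lambda)$. We regard functions on $\mathbb R^n$ as functions of the first $n$ coordinates in any higher dimension.

**Approximation.** Take the conditional expectations of $U_0$ and $U_1$ given $x_1,\dots,x_n$. Truncate the second at $\pm n$, and mollify both with $L^2$ error at most $1/n$. These operations preserve the bounds $\lambda_0,\lambda_1$. The resulting functions converge to $U_0$ and $U_1$ in $L^2(\gamma)$, by martingale convergence.

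By (G1) the normalizing constants tend to $1$. After normalization we obtain regular $U^n\in\mathcal U(\Lambda)$ on $\mathbb R^n$ with $e^{-U^n}\to e^{-U}$ in $L^2(\gamma)$.

Let $\varphi_n$ be given by Proposition 5 for $U^n$. Both $U^n$ and $\varphi_n$ are regular in $\mathcal U(2\Lambda+3)$, and we apply the results above with that constant.

**Compactness.** We claim that
$$\lim_{k\to\infty}\ \sup_n\|\nabla_{>k}\varphi_n\|_1=0 .\tag{16}$$
It suffices to consider arbitrary sequences $n_j>k_j\to\infty$. On $\mathbb R^{n_j}$, let $\mathrm{id}+\nabla\psi_j$ be the Brenier map from $e^{-U^{k_j}}\gamma$ to $e^{-\varphi_{n_j}}\gamma$.

The map $\mathrm{id}+\nabla\varphi_{n_j}$ has the same target, and its source is $e^{-U^{n_j}}\gamma$. Lemma 6 therefore gives $\|\nabla\psi_j-\nabla\varphi_{n_j}\|_1\to0$. Proposition 10 applies with $W=\varphi_{n_j}$ and gives $\|\nabla_{>k_j}\psi_j\|_1\to0$. Together these prove (16).

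The gradients are uniformly bounded, so (16) also holds in $L^2$. By (G2) in the remaining coordinates, $\varphi_n$ is close in $L^2$ to $\mathbb E[\varphi_n\mid x_1,\dots,x_k]$ for large $k$, uniformly in $n$. For fixed $k$, these conditional expectations are uniformly Lipschitz on $\mathbb R^k$ and have bounded means. They are thus precompact in $L^2(\gamma)$.

Hence, along a subsequence, $\varphi_n\to\varphi$ in $L^2(\gamma)$ and a.e. By (G1), $e^{-\varphi_n}\to e^{-\varphi}$ in $L^2(\gamma)$, so $\mu=e^{-\varphi}\gamma$ is a probability measure. By Lemma 6, $(\nabla\varphi_n)$ is Cauchy in $L^1(\gamma;H)$, and therefore in $L^2(\gamma;H)$. Thus $\varphi_n\to\varphi$ in $W^{1,2}(\gamma)$, and we may assume that $\nabla\varphi_n\to P:=\nabla\varphi$ a.e.

For bounded continuous $g$ depending on finitely many coordinates, we can pass to the limit in
$$\int g(x+\nabla\varphi_n)\,e^{-U^n}d\gamma=\int g\,e^{-\varphi_n}d\gamma .$$
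This gives $T\sharp\rho=\mu$ for $T=\mathrm{id}+P$.

**The proximal map.** Consider the set of $x$ such that $\varphi_n(x+v)$ converges for all $v$ in a fixed countable dense subset of $H$. It is Borel and has full measure. By the uniform Lipschitz bound, convergence then holds for all $v\in H$, so the set is $H$-invariant.

Define $\varphi$ as the limit on this set and as $0$ elsewhere. It is 1-convex and $(2\Lambda+3)$-Lipschitz. Passing to the limit in the subgradient inequality gives, for a.e. $x$,
$$\varphi(x+v)\ge\varphi(x)+P(x)\cdot v-\tfrac12|v|^2\qquad\text{for all }v\in H.\tag{17}$$
This says that $x$ is a minimizer in the definition of $\operatorname{prox}_\varphi(Tx)$.

The envelope
$$\bar\varphi(y)=\inf_{v\in H}\{\varphi(y+v)+\tfrac12|v|^2\}$$
is finite and Borel, and $s\mapsto\bar\varphi(y+se_i)-s^2/2$ is concave. By Fubini's theorem, all its partial derivatives exist at $\gamma$-a.e. $y$.

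If $v$ is a minimizer at such a point, then $\bar\varphi(y+se_i)\le\varphi(y+v)+\frac12|v-se_i|^2$, with equality at $s=0$. Hence $v_i=-\partial_i\bar\varphi(y)$ for every $i$. The minimizer is therefore unique and is a Borel function of $y$. Since $T\sharp\rho=\mu\ll\gamma$, we get $\operatorname{prox}_\varphi(Tx)=x$ for $\rho$-a.e. $x$. Consequently $\operatorname{prox}_\varphi\sharp\,\mu=\rho$.

Finally, $\bar\varphi(y)-\varphi(x)\le\frac12|x-y|^2$ everywhere, with equality for $y=Tx$ and a.e. $x$. Both functions are integrable by (G1), so $T$ is optimal. ∎

## Appendix B. Proof of Theorem 3

Let $\kappa=\log\frac54$. Let $\varphi_0,\varphi_1$ be two potentials with domain $\Omega$, and put $m_i=e^{-\varphi_i}$ and $\mu_i=m_i\gamma$.

**Step 1: preliminary bounds.** By Theorem 2, $c\le m_i\le e^\kappa c$ a.e. on $\Omega$. For $d<\infty$, this extends to all of $\Omega$ by 1-convexity and lower semicontinuity. For $d=\infty$, a finite lower semicontinuous convex function on $H$ is continuous. The bounds thus hold on all of $x+H$ for a.e. $x$, and we discard the other cosets.

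All partial derivatives of $\varphi_i$ exist $\rho$-a.e. At such a point, $x=\operatorname{prox}_{\varphi_i}(y)$ forces $y=T_ix:=x+P_i(x)$, where $P_i=\nabla\varphi_i$. So $T_i\sharp\rho=\mu_i$, and (17) holds for $(\varphi_i,P_i)$ at $\rho$-a.e. point. By (1), $|P_i|^2\le2\kappa$ $\rho$-a.e.

We next show that
$$(\mathrm{id}+sP_i)\sharp\rho\le e^\kappa\rho\qquad(0\le s\le1).\tag{18}$$
Let $N\subset\Omega$ have mass $p>0$ under the left side. Let $\sigma$ be $\rho$ conditioned on $\{x+sP_i(x)\in N\}$. Both $\sigma$ and $T_i\sharp\sigma$ have density at most $e^\kappa c/p$ relative to $\gamma$.

Their only optimal coupling is the one given by $T_i$. Indeed, an optimal coupling must give equality in $\bar\varphi_i(y)-\varphi_i(x)\le\frac12|x-y|^2$, and $\operatorname{prox}_{\varphi_i}$ is a.e. single-valued. The interpolant at time $s$ is concentrated on $N$, so (T3) gives
$$\log(1/\gamma(N))\le\log(e^\kappa c/p).$$
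Hence $p\le e^\kappa c\,\gamma(N)\le e^\kappa\rho(N)$. As $\Omega$ is convex, this proves (18).

**Step 2: an inequality along transport segments.** On $\Omega$, put
$$f=\varphi_1-\varphi_0,\qquad g=\bar\varphi_1-\bar\varphi_0,\qquad G_0=f-g\circ T_0,\qquad G_1=g\circ T_1-f .$$
By the definition of the envelopes, for $\rho$-a.e. $z$ and all $v\in H$,
$$G_0(z)\ge\varphi_1(z)-\varphi_1(z+v)+v\cdot P_0(z)-\tfrac12|v|^2 .\tag{19}$$
In particular $G_0\ge0$.

For $\rho$-a.e. $x$, write $P=P_0(x)$ and $x_s=x+sP$. Consider the continuous convex functions $k_i(s)=\varphi_i(x_s)+\frac12s^2|P|^2$ on $[0,1]$. We apply (17) at $x$ and at $T_0x$, which is allowed since $\mu_0\ll\rho$. This gives
$$k_1'\ge P\cdot P_1(x)\ge-2\kappa,\qquad k_0'\le|P|^2+P\cdot P_0(T_0x)\le4\kappa .$$

By (18), both (17) and (19) hold at $x_s$ for a.e. $(x,s)$. Thus $k_0'(s)=s|P|^2+P\cdot P_0(x_s)$ for a.e. $s$. Take $v=(r-s)P$ in (19) and maximize over $r\in[s,1]$. Since $k_1'$ is nondecreasing, we obtain
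$$G_0(x_s)\ge\int_s^1\big(k_0'(s)-k_1'(t)\big)_+dt .$$

Let $\ell(p)$ be the length of the interval $\{s:k_1'(s)<p<k_0'(s)\}$. It vanishes for $p\notin[-2\kappa,4\kappa]$. For $s<t$, the condition $k_1'(t)<p<k_0'(s)$ says that both $s$ and $t$ lie in this interval. By Fubini's theorem,
$$\int_0^1G_0(x_s)\,ds\ge\tfrac12\int\ell^2dp,\qquad f(x)-f(T_0x)=\int_0^1(k_0'-k_1')\,ds\le\int\ell\,dp .$$
Cauchy–Schwarz now gives
$$(f(x)-f(T_0x))_+^2\le12\kappa\int_0^1G_0(x_s)\,ds .$$
Integrate against $\rho$, using (18) and $g\circ T_0\le f$:
$$\int(g-f)_+^2\,d\mu_0\le12\kappa e^\kappa\int G_0\,d\rho .$$
Exchanging the two potentials gives $G_1\ge0$ and the same bound for $(g-f)_-$, with $\mu_1$ and $G_1$.

**Step 3: conclusion.** Define the nonnegative quantities
$$I=\int(G_0+G_1)\,d\rho=\int g\,d(\mu_1-\mu_0),\qquad J=\int_\Omega(m_0-m_1)\log\frac{m_0}{m_1}\,d\gamma=-\int f\,d(\mu_1-\mu_0).$$
Let $\underline m=\min(m_0,m_1)$. Step 2 and the bound $|\log(m_0/m_1)|\le\kappa$ give
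$$\int_\Omega(g-f)^2\,\underline m\,d\gamma\le12\kappa e^\kappa I,\qquad\int_\Omega\frac{(m_1-m_0)^2}{\underline m}\,d\gamma\le\frac{e^\kappa-1}\kappa\,J .$$
By Cauchy–Schwarz,
$$I+J=\int_\Omega(g-f)(m_1-m_0)\,d\gamma\le\sqrt{12e^\kappa(e^\kappa-1)\,IJ}=\sqrt{\tfrac{15}4IJ}\le\tfrac{\sqrt{15}}4\,(I+J).$$
Since $\sqrt{15}<4$, we get $J=0$. Hence $\varphi_0=\varphi_1$ a.e. ∎
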